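# A Single Test Reward for the Imitation Ranking Game

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the performance guarantee for the ranking game of Sikchi, Saran, Goo and Niekum. In this game, a reward is regressed to $k$ on expert data and to $0$ on agent data, and a policy maximizes the result. The guarantee says that every approximate equilibrium has near-expert return under the unknown true reward. The original proof solves for the optimal reward, shows that the learned reward is close to it, and then passes through an $f$-divergence and total variation. Our proof uses none of these steps. It expands two squares and compares the learned reward with one shifted and rescaled copy of the true reward. This proves the theorem with its stated constants, both for demonstrations and for observations. It also improves the dependence on the reward generalization error from $\epsilon_r^{1/4}$ to $\epsilon_r^{1/2}$, which is the best exponent under the same hypotheses.

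## 1 Introduction

Imitation learning asks for a policy that performs as well as an expert under a reward $R_{gt}$ that the learner never sees. Sikchi et al. (2023) approach this problem through a general-sum game, `rank-game`. A reward agent fits a ranking of the expert above the learner using a regression loss $L_k$, and a policy agent maximizes the fitted reward. Their main theorem (Theorem 4.1 there) bounds the imitation gap at an equilibrium by the errors of the two agents. It covers Learning from Demonstrations (LfD) and Learning from Observations (LfO).

Their proof computes the pointwise minimizer of $L_k$, which is a ratio of visitation densities. A Hessian calculation in the tabular setting shows that the learned reward is close to this minimizer. The performance gap under the minimizer is then identified with an $f$-divergence. Finally, Gilardoni's (2006) solution of Vajda's problem converts the divergence into total variation, which controls the gap under $R_{gt}$.

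Our contribution is a proof that needs no information about the minimizer. We measure losses against that of the constant reward $k/2$. If the policy is nearly optimal for the learned reward, that reward cannot beat the constant by much. If the imitation gap is large, then tilting the constant in the direction of $R_{gt}$ does beat it by much. Since the learned reward nearly minimizes the loss, the imitation gap must be small.

In summary, the whole proof is one identity and one chain of three inequalities, and it invokes no outside result. It (a) gives a bound stronger than the original, (b) applies to arbitrary state and action spaces, and (c) needs the reward class to contain only one affine image of $R_{gt}$.

## 2 Related Work

| | Sikchi et al. (2023) | This paper |
|---|---|---|
| Learned reward is compared with | the optimal density ratio | an affine image of $R_{gt}$ |
| Stability of the minimizer | Hessian and Jensen's inequality | not used |
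| Intermediate distances | $f$-divergence, total variation | none |
| Outside result | Gilardoni (2006) | none |
| Order of the bound | $\epsilon_\pi^{1/2}+\epsilon_r^{1/4}$ | $\epsilon_\pi^{1/2}+\epsilon_r^{1/2}$ |

*Table 1: Ingredients of the two proofs.*

Table 1 compares our argument with the original, which is the only earlier proof of the theorem that we know. The elementary facts we use have appeared in other settings. What we add is the observation that together they prove the equilibrium bound directly.

**Moment Matching**: In the zero-sum imitation game, one bounds the imitation gap by letting the adversary play $R_{gt}$ (Abbeel & Ng, 2004; Swamy et al., 2021). We carry this step over to $L_k$, where $R_{gt}$ must first be rescaled. For generative adversarial networks, Liu et al. (2017) perturb a constant discriminator to show that exact optima match the moments in a restricted discriminator class.

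**Least-Squares Rewards**: The loss $L_k$ has the form of the discriminator loss of Mao et al. (2017). Al-Hafez et al. (2023) show that regression to fixed targets is equivalent to maximizing a performance gap with a quadratic penalty. Our Eq. 4 is a form of this equivalence. Zhou et al. (2026) use the same penalty to prove fast rates for a regularized saddle-point gap, which is a different criterion from the imitation gap studied here.

**Correlation and Squared Loss**: The closest idea to ours comes from weak agnostic learning. A function that correlates with a binary label can be rescaled to beat random guessing in squared loss, and a predictor that beats random guessing correlates with the label. Casacuberta et al. (2025) record both directions and note that the observation is not entirely new. Our two estimates of $L_k$ are these two directions, with the label "expert or agent". Testing a variational formula on multiples of a single function is also a standard route to Pinsker-type inequalities; see Agrawal & Horel (2021).

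## 3 Background

We work in a Markov decision process (MDP) with measurable state and action spaces and discount factor $\gamma\in[0,1)$. A policy $\pi$ has a normalized discounted visitation distribution $\rho^\pi$, and its return under a bounded reward $R$ is
$$J(R;\pi)=\frac{1}{1-\gamma}\,\mathbb E_{\rho^\pi}[R].$$
The expert $\pi^E$ has visitation $\rho^E$. The true reward $R_{gt}$ takes values in $[0,R^E_{max}]$, where $R^E_{max}>0$. In LfD, visitations and rewards are defined on state-action pairs. In LfO, visitations and rewards (including $R_{gt}$) are defined on states. Our notation covers both cases.

**The Ranking Loss**: Let $\mathcal R$ be the class of measurable rewards with values in $[0,R_{max}]$, and let $0<k\le R_{max}$. Smaller classes are discussed after the proof. For an agent policy $\hat\pi$, the loss of the ranking $\rho^{\hat\pi}\preceq\rho^E$ is
$$L_k(R)=\mathbb E_{\rho^E}\big[(R-k)^2\big]+\mathbb E_{\rho^{\hat\pi}}\big[R^2\big].$$
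The empirical loss $\hat L_k$ replaces both expectations by sample averages.

**Approximate Equilibria**: We use the hypotheses of Sikchi et al. (2023), as spelled out in their Appendix A. A pair $(\hat\pi,\hat R)$ is an *equilibrium with errors* $\epsilon_\pi,\epsilon_r\ge0$ if:

- **(E1)** $\hat R$ minimizes $\hat L_k$ over $\mathcal R$.
- **(E2)** $|L_k(R)-\hat L_k(R)|\le 2R_{max}^2\epsilon_r$ for all $R\in\mathcal R$.
- **(E3)** $J(\hat R;\hat\pi)\ge J(\hat R;\pi)-\epsilon_\pi$ for all policies $\pi$.

Applying (E2) to both sides of $\hat L_k(\hat R)\le\hat L_k(R)$ gives the usual guarantee for empirical risk minimization:
$$L_k(\hat R)\le L_k(R)+4R_{max}^2\epsilon_r\qquad\text{for all }R\in\mathcal R.\tag{1}$$

## 4 A Single Test Reward for the Ranking Game

In this section, we state and prove the performance bound and then discuss what the proof uses. We write the two errors in normalized form:
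$$u=\frac{(1-\gamma)\epsilon_\pi}{k},\qquad v=\frac{R_{max}\sqrt{\epsilon_r}}{k}.$$

**Theorem 4.1.** (Imitation gap at an equilibrium) *In both LfD and LfO, every equilibrium $(\hat\pi,\hat R)$ with errors $\epsilon_\pi,\epsilon_r$ satisfies*
$$\big|J(R_{gt};\pi^E)-J(R_{gt};\hat\pi)\big|\le\frac{R^E_{max}}{1-\gamma}\,\min\Big\{1,\sqrt{2u+8v^2}\Big\}.\tag{2}$$
*In particular, it satisfies the bound of Sikchi et al. (2023, Theorem 4.1):*
$$\big|J(R_{gt};\pi^E)-J(R_{gt};\hat\pi)\big|\le\frac{4R^E_{max}}{1-\gamma}\sqrt{\frac{(1-\gamma)\epsilon_\pi+4R_{max}\sqrt{\epsilon_r}}{k}}.\tag{3}$$

*Proof.* Write $\Delta(h)=\mathbb E_{\rho^E}[h]-\mathbb E_{\rho^{\hat\pi}}[h]$ and $\|h\|^2=\mathbb E_{\rho^E}[h^2]+\mathbb E_{\rho^{\hat\pi}}[h^2]$. Expanding both squares in $L_k$ around $k/2$ gives
$$L_k(R)=\frac{k^2}{2}-k\,\Delta(R)+\Big\|R-\frac k2\Big\|^2.\tag{4}$$
Let $\delta=\Delta(R_{gt})/R^E_{max}\in[-1,1]$, so that the left side of Eq. 2 equals $R^E_{max}|\delta|/(1-\gamma)$. Define the test reward
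$$R_\delta=\frac k2+k\delta\Big(\frac{R_{gt}}{R^E_{max}}-\frac12\Big).$$
Then $\Delta(R_\delta)=k\delta^2$. Also $|R_\delta-k/2|\le k|\delta|/2$ everywhere, so $R_\delta\in\mathcal R$ and $\|R_\delta-k/2\|^2\le k^2\delta^2/2$. For the learned reward, (E3) with $\pi=\pi^E$ says that $\Delta(\hat R)\le ku$. Therefore
$$\frac{k^2}{2}-k^2u\;\overset{(4)}{\le}\;L_k(\hat R)\;\overset{(1)}{\le}\;L_k(R_\delta)+4k^2v^2\;\overset{(4)}{\le}\;\frac{k^2}{2}-\frac{k^2\delta^2}{2}+4k^2v^2.$$
Hence $\delta^2\le 2u+8v^2$, which proves Eq. 2. Eq. 3 follows from $\min\{1,2u+8v^2\}\le16(u+4v)$. This holds because $v^2\le v$ when $v\le1$, and the right side exceeds $1$ otherwise. $\square$

**Comments on Theorem 4.1**: The test reward depends on the unknown $R_{gt}$, and through $\delta$ it depends on the data. This causes no difficulty, because it is used only in the analysis and Eq. 1 holds for all rewards at once. If $R_{gt}$ depends only on the state, so does $R_\delta$, which is why LfO needs no separate argument. The derivation in Appendix A of Sikchi et al. (2023) ends with $\sqrt{2\epsilon_r}$ where their theorem has $\sqrt{\epsilon_r}$. Eq. 3 is the stronger of these two versions.

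**Smaller reward classes**: The proof uses Eq. 1 only at $R=R_\delta$. The theorem therefore holds for any class that contains $R_\delta$, whether or not the class is convex. It also holds for any class that contains the unrestricted minimizer $R^*$ of $L_k$, which is what the original proof requires. Indeed, $L_k(R^*)\le L_k(R_\delta)$, so Eq. 1 at $R^*$ implies Eq. 1 at $R_\delta$.

**The divergence bound**: The original proof obtains a bound on an $f$-divergence as an intermediate result. Our proof does not need it. For completeness, Appendix A derives that bound from Eqs. 1 and 4 as well.

## 5 Examples

We use two examples to answer the following questions:

1. *Rates*: Can either exponent in Eq. 2 be improved?
2. *Realizability*: Would it suffice for the reward class to contain $R_{gt}$ itself?

### 5.1 Optimality of the Exponents

**Proposition 5.1.** (Both square roots are necessary) *Let $\gamma\in[1/2,1)$ and $k=R_{max}=R^E_{max}=1$. For an integer $n\ge2$, put $N=n^2+4$. There is an LfO problem with four states and two actions, together with two data sets, whose equilibria include one with $(u,v^2)=(2/N,0)$ and one with $(u,v^2)=(0,2/N)$. Both have imitation gap at least $N^{-1/2}/(1-\gamma)$.*

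The construction is in Appendix A. On these two equilibria, Eq. 2 is tight to within factors of $2$ and $4$, respectively. On the second, Eq. 3 gives only order $N^{-1/4}$.

### 5.2 Necessity of Rescaling

Take an LfD problem with one state and two actions. The expert always plays the first action, and $\hat\pi$ plays it with probability $3/4$. Let $R_{gt}$ equal $k$ on the first action and $0$ on the second. Restrict the reward class to $R_{gt}$ and the constant $k/2$, and let $\hat L_k=L_k$.

Since $L_k(R_{gt})=3k^2/4>k^2/2=L_k(k/2)$, the reward agent chooses the constant, for which every policy is optimal. Both errors vanish, yet the imitation gap is $k/(4(1-\gamma))$. So some condition beyond $R_{gt}\in\mathcal R$ is needed in any proof.

## 6 Conclusion

The equilibrium guarantee for `rank-game` follows from comparing the learned reward with one affine image of the true reward. The comparison removes the optimal reward and all divergences from the argument, and it gives the best exponents in both errors.

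**Limitations**: Like the original theorem, ours concerns the single ranking $\rho^{\hat\pi}\preceq\rho^E$ and takes the two errors as given. It does not show that training reaches an equilibrium, and it does not cover additional offline or interpolated rankings. Proposition 5.1 shows optimality under (E1)–(E3) and is not a lower bound for typical random samples.

## A Theory

Nothing in this appendix is needed for Theorem 4.1. We first recover the intermediate bound $D_f\le u+4\sqrt2\,v$ of Sikchi et al. (2023, Theorem A.1), with a smaller constant. Here we follow their comparison with the optimal reward, shortened by Eq. 4. We then prove Proposition 5.1.

**Proposition A.1.** (Divergence at an equilibrium) *Let $f(x)=(1-x)/(1+x)$. Every equilibrium with errors $\epsilon_\pi,\epsilon_r$ satisfies $D_f(\rho^{\hat\pi}\|\rho^E)\le u+2\sqrt2\,v$.*

*Proof.* Let $\mu=\rho^E+\rho^{\hat\pi}$, so that $\|\cdot\|$ is the norm of $L^2(\mu)$. Write the densities of $\rho^E$ and $\rho^{\hat\pi}$ with respect to $\mu$ as $\frac12+w$ and $\frac12-w$, where $|w|\le\frac12$. Then $\int w\,d\mu=0$, $\|w\|^2\le\frac12$, and $\Delta(h)=2\langle w,h\rangle$ for every bounded $h$. By definition,
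$$D_f(\rho^{\hat\pi}\|\rho^E)=\int\big(\tfrac12+w\big)\,f\Big(\frac{1/2-w}{1/2+w}\Big)\,d\mu=\int\big(\tfrac12+w\big)\,2w\,d\mu=2\|w\|^2,$$
where the integrand is $0$ when $w=-\frac12$.

Write $\hat R=k/2+kh$ and $R^*=k/2+kw\in\mathcal R$. Eq. 4 gives $L_k(\hat R)-L_k(R^*)=k^2\|h-w\|^2$, so $\|h-w\|\le2v$ by Eq. 1. By (E3), $\Delta(h)\le u$. The Cauchy–Schwarz inequality now gives
$$2\|w\|^2=\Delta(h)+2\langle w,w-h\rangle\le u+2\sqrt2\,v.\qquad\square$$

*Proof of Proposition 5.1.* Define two distributions on four states:
$$p=\frac1N\left(\tbinom{n+1}{2},\tbinom n2,3,1\right),\qquad q=\frac1N\left(\tbinom n2,\tbinom{n+1}{2},1,3\right).$$
Their difference is $p-q=(n,-n,2,-2)/N$.

Let the initial distribution be $\rho_0=(p+q)/2$. From every state, the first action draws the next state from $(p-(1-\gamma)\rho_0)/\gamma$, and the second draws it from $(q-(1-\gamma)\rho_0)/\gamma$. These are probability distributions, because $p,q\ge\rho_0/2$ coordinatewise and $\gamma\ge1/2$. A policy that plays the first action with discounted frequency $\lambda$ has state visitation $\lambda p+(1-\lambda)q$.

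Let $\pi^E$ always play the first action and $\hat\pi$ always play the second. Then $\rho^E=p$ and $\rho^{\hat\pi}=q$, and (E3) holds with $u=\max\{\Delta(\hat R),0\}$. For $R_{gt}=(1,0,1,0)$ we have $\delta=(n+2)/N\ge N^{-1/2}$, which gives the claimed gap.

In each case below, the data consist of $N$ expert states and $N$ agent states, with empirical distributions $\hat p$ and $\hat q$. Minimizing $\hat L_k$ coordinatewise gives $\hat R=\hat p/(\hat p+\hat q)$.

**Policy error only**: Take $\hat p=p$ and $\hat q=q$, so that $v=0$. Then
$$\hat R=\Big(\frac{n+1}{2n},\frac{n-1}{2n},\frac34,\frac14\Big),\qquad u=\Delta(\hat R)=\frac{1+1}{N}=\frac2N.$$

**Reward error only**: Obtain $\hat p$ and $\hat q$ by exchanging the last two coordinates of $p$ and of $q$. Then
$$\hat R=\Big(\frac{n+1}{2n},\frac{n-1}{2n},\frac14,\frac34\Big),\qquad u=\Delta(\hat R)=\frac{1-1}{N}=0.$$
Each exchange moves mass $2/N$, and both integrands in $L_k$ lie in $[0,1]$. Hence $|L_k-\hat L_k|\le4/N$ on $\mathcal R$, so (E2) holds with $v^2=\epsilon_r=2/N$. $\square$
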